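# Soft Clusters Are Optimal: The Exact Limits of Model-Agnostic LLM Watermarking under Semantic Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal robust watermark of Ai and He assumes that paraphrasing is an equivalence relation and that the key distribution may depend on the model and the prompt. We remove both assumptions. For any additive attack cost, and an adversary who knows the key, we determine the optimal false-alarm exponent of model-agnostic watermarking. The answer is a computable single-letter formula. One distortion-free scheme, a Gumbel-max race over overlapping semantic clusters, attains the formula for every autoregressive model. A strong converse shows that no scheme has a better guarantee. We also obtain the exact trade-off with KL distortion. For every metric cost, a token-by-token watermark built from random one-dimensional embeddings survives the largest possible attack budget. On a high-dimensional embedding sphere, we evaluate the exponent for every finite configuration of candidate outputs and show that von Mises–Fisher clusters are asymptotically optimal.

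## 1 Introduction

A watermark couples the output of a large language model (LLM) to a key, so that a detector can recognize the text later (Kirchenbauer et al., 2023; Aaronson, 2023). Rewriting weakens this coupling, and many recent designs therefore tie the watermark to meaning (Hou et al., 2024; Yossef et al., 2026).

Ai and He (2026) gave this approach an optimality theory. They partition texts into semantic classes, let an adversary move freely inside a class, and find the best embedder and detector. Their solution rests on two assumptions. First, paraphrasing is transitive, although a chain of small rewrites can change the meaning completely. Second, the key distribution is computed from the model and the prompt, which a detector usually does not have. Their algorithm, PASA, works around these issues with K-means clusters and a surrogate model. Their theorems do not measure what this costs.

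The underlying question is: *what is the best watermark that is* (i) ***robust*** *to an arbitrary, non-transitive notion of similarity,* (ii) ***distortion-free****, and* (iii) ***model-agnostic****, so that detection needs only the text and the key?*

Earlier theory removes one assumption at a time. Huang et al. (2023) treat model-agnostic watermarking without attacks, and general attack graphs when the model is known. Francati et al. (2025) identify a critical substitution rate that depends only on the alphabet size. Classical results on blind watermarking hide the key from the attacker (Somekh-Baruch and Merhav, 2004) or restrict the detector (Merhav and Sabbag, 2008). Appendix A gives more background.

In this work, we answer the question at the level of the false-alarm exponent, for all costs that add over tokens or sentences. Our contributions are as follows.

- **The exact trade-off.** We give a single-letter formula with a strong converse (Theorem 1) and one scheme that attains it for all autoregressive models (Theorem 2). Corollary 1 extends the formula to positive distortion.
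- **The critical attack budget.** For every metric, a linear program gives the budget above which every detector is no better than guessing. A token-by-token scheme succeeds below it (Theorem 3).
- **The embedding-space optimum.** On a high-dimensional sphere, we find the optimal clusters and the limiting exponent, including its constant (Theorem 4).

## 2 A Theoretical Framework for Robust and Model-Agnostic Watermarking

**Next-Token-Prediction (NTP) Profiles.** A text consists of $T$ units from a finite alphabet $\mathcal V$. We call the units tokens, but they may be whole sentences. A model, with its prompt, is any law $Q$ on $\mathcal V^T$. Its NTP distributions are $Q_t=Q(\cdot\mid X^{t-1})$. Logarithms are natural.

A *profile* is a finitely supported law on NTP distributions, written $\pi=\sum_{s\in\mathcal S}p_s\delta_{q_s}$ with $p_s>0$. A generated text has the empirical profile
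$$\hat\pi=\frac1T\sum_{t=1}^T\delta_{Q_t}.$$
The *$\pi$-source* represents an unknown prompt. States $S_1,\dots,S_T$ are drawn i.i.d. from $p$, independently of the key, and the model is $\prod_t q_{S_t}$. The generator sees all the states in advance. The detector sees none of them.

**Watermark Embedding.** A *model-agnostic* scheme fixes the law of a key $\zeta$ and a detector $\gamma(y^T,\zeta)\in\{0,1\}$ before the model is chosen. For each model $Q$, it then specifies a sampler $P_{X^T\mid\zeta}$. The scheme is *distortion-free* if $X^T\sim Q$ after averaging over the key. Unless stated otherwise, all schemes have both properties.

**Watermark Detection under General Attacks.** An attack cost is any function $d:\mathcal V^2\to[0,\infty]$ with $d(x,x)=0$. Put $d(x^T,y^T)=\sum_t d(x_t,y_t)$. With budget $r>0$, the adversary can reach
$$\mathcal B_r(x^T)=\{y^T:d(x^T,y^T)\le rT\}.$$
For a set $A$, let $\mathcal B_r(A)$ be the union of these balls. Costs in $\{0,\infty\}$ describe arbitrary paraphrase relations on units. Hamming cost describes token replacement, and Euclidean cost describes movement in an embedding space.

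The false-alarm (FA) and miss-detection (MD) errors are
$$\alpha=\max_{y^T}\Pr\{\gamma(y^T,\zeta)=1\},\qquad \beta=\Pr\{\exists\, y^T\in\mathcal B_r(X^T):\gamma(y^T,\zeta)=0\}.$$
As in Ai and He (2026), the attack may depend on the key. They also allow attacks on human text. For a pseudometric cost, their criterion at budget $r$ is ours at budget $2r$, up to $O(1/T)$. To pass between the two, dilate or erode the acceptance region by $\mathcal B_r$.

**Optimization Problem.** The *optimal FA exponent* is
$$\sup\{R\ge0:\text{ there are schemes with }\alpha\le e^{-RT}\text{ and }\beta\to0\}.\tag{P}$$

## 3 Theoretical Foundations and Algorithm

### 3.1 Theoretical Foundations

**Soft Clusters.** A *soft clustering* is a channel $M(u\mid y)$ from $\mathcal V$ to a finite set $\mathcal U$. If the adversary pays a price $\lambda\ge0$ per unit of cost, the membership of $x$ in cluster $u$ that survives attack is
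$$M_\lambda(u\mid x)=\min_{y:\,d(x,y)<\infty}e^{\lambda d(x,y)}M(u\mid y).$$
The evidence supplied by an NTP distribution $q$ is
$$J_{\lambda,M}(q)=\max_{P_{XU}:\,P_X=q}\big\{H(U)+\mathbb E\log M_\lambda(U\mid X)\big\}.\tag{1}$$
Define
$$C_\lambda(\pi)=\sup_M\int J_{\lambda,M}\,d\pi,\qquad \boxed{\ \mathcal E(\pi,r)=\sup_{\lambda\ge0}\{C_\lambda(\pi)-\lambda r\}.\ }\tag{2}$$
Lemma 2 expresses $C_\lambda$ as an explicit finite concave program.

**Error-Robustness Trade-Off.** The first theorem covers every key distribution, sampler and detector, including those designed for $\pi$.

**Theorem 1 (Strong Converse).** *Fix $d$, $r>0$, a profile $\pi$ and $\delta>0$. There is $\kappa>0$ such that, for all large $T$, every scheme satisfies, on the $\pi$-source,*
$$1-\beta\le\alpha\,e^{T(\mathcal E(\pi,r)+\delta)}+e^{-\kappa T}.$$

The proof is in Appendix B. Its core is an isoperimetric inequality: a set that contains a plausible response to many prompts has a large attack neighborhood. Tensorization gives such a bound when the adversary pays a price for each edit. To enforce a hard budget, we enlarge the set one block at a time and adjust the price after each block.

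**Jointly Optimal Scheme.** The matching scheme does not know the profile and makes no independence assumption on the model.

**Theorem 2 (Universal Achievability).** *Fix $d$, $r>0$ and $\delta>0$. There is $\kappa>0$ such that, for all large $T$ and every $\alpha\in(0,1)$, one scheme has FA error at most $\alpha$ and satisfies, for every model $Q$,*
$$\beta\le Q\Big\{\mathcal E(\hat\pi,r)<\tfrac1T\log\tfrac1\alpha+\delta\Big\}+e^{-\kappa T}.$$

The proof is in Appendix C. Together, the theorems solve (P) in two senses.

- On the $\pi$-source, the optimal exponent is exactly $\mathcal E(\pi,r)$.
- Let $\mathcal P$ be any class of NTP distributions, and require $\beta\to0$ uniformly over all models whose NTP distributions lie in $\mathcal P$. The optimal exponent is exactly $\inf_\pi\mathcal E(\pi,r)$, taken over profiles supported on $\mathcal P$.

**Corollary 1 (Trade-Off with Distortion).** *On the $\pi$-source, allow any sampler with $\mathbb E\,\mathsf D(P_{X^T\mid S^T}\,\|\,\prod_tq_{S_t})\le\epsilon T$, where $\mathsf D$ is KL divergence. The optimal exponent is*
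$$\mathcal E_\epsilon=\max\Big\{\mathcal E\Big(\sum_sp_s\delta_{q'_s},\,r\Big):\ \sum_sp_s\mathsf D(q'_s\|q_s)\le\epsilon\Big\}.$$

**Critical Attack Budget.** Suppose now that $d$ is a finite-valued metric. Let $\mathcal L$ be the polytope of 1-Lipschitz functions $g:\mathcal V\to\mathbb R$ that vanish at a fixed base point. For a law $\mu$ on $\mathcal L$, put
$$R_\mu(q)=\max_{g\sim\mu,\ X\sim q}\mathbb E\,g(X)-\max_y\mathbb E\,g(y),\qquad r^*(\pi)=\max_\mu\int R_\mu\,d\pi.$$
The first maximum is over couplings. It suffices to put $\mu$ on the vertices of $\mathcal L$, so $r^*$ is the value of a linear program.

**Theorem 3 (One-Dimensional Embeddings Attain the Critical Budget).**

*(a) For every $\mu$ and $\delta>0$, there is $\kappa>0$ such that the token-by-token scheme of Section 3.2.3 has $\alpha\le e^{-\kappa T}$ and, for every model $Q$,*
$$\beta\le Q\Big\{\int R_\mu\,d\hat\pi<r+\delta\Big\}+e^{-\kappa T}.$$

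*(b) If $r>r^*(\pi)$, there is $\kappa>0$ such that, for all large $T$, every scheme has $\alpha+\beta\ge1-e^{-\kappa T}$ on the $\pi$-source.*

The proof is in Appendix D. In particular, neither lookahead nor coding across tokens can raise the tolerable budget.

### 3.2 Algorithm Design

The scheme of Theorem 2 uses a finite list of designs $(\lambda_j,M_j)$, $j\le m$, with a common cluster set $\mathcal U$. The list depends only on $d$, $r$ and $\delta$. Write $J_j=J_{\lambda_j,M_j}$, and let $P_{j,q}$ attain (1). The key consists of independent $\mathrm{Exp}(1)$ variables $\xi_{j,u^T}$, for $j\le m$ and $u^T\in\mathcal U^T$.

#### 3.2.1 Watermark Embedding via a Race over Soft Clusters

As in PASA, the generator first selects clusters and then samples text within them.

**(G1) Cluster Distribution.** For each $j$, define $P^j(x^T,u^T)=\prod_tP_{j,Q_t}(x_t,u_t)$. Its text marginal is $Q$.

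**(G2) Design Selection.** Let $j(x^T)$ maximize $\sum_tJ_j(Q_t)-\lambda_jrT$. Define
$$P(x^T,j,u^T)=\mathbf 1\{j=j(x^T)\}\,P^j(x^T,u^T).$$

**(G3) Keyed Race.** Select the pair $(j,U^T)$ that minimizes $\xi_{j,u^T}/P(j,u^T)$.

**(G4) In-Cluster Sampling.** Draw $X^T$ from $P(\cdot\mid j,U^T)$.

#### 3.2.2 Watermark Detection

The detector accepts $y^T$ if some pair $(j,u^T)$ satisfies
$$\xi_{j,u^T}\le\frac\alpha m\prod_tM_j(u_t\mid y_t).\tag{3}$$
It uses no model, prompt or surrogate.

#### 3.2.3 A Token-by-Token Scheme

For Theorem 3, the key consists of independent functions $g_1,\dots,g_T\sim\mu$. At step $t$, the generator takes an optimal coupling of $\mu$ and $Q_t$ and samples $X_t$ conditionally on $g_t$. With $b=\max_y\mathbb E\,g(y)$, the detector accepts when
$$\sum_tg_t(y_t)\ge(b+\delta/2)T.$$

## 4 Explicit Evaluations

### 4.1 Embedding-Space Attacks

Fix distinct unit vectors $x_1,\dots,x_n\in\mathbb R^n$ with probabilities $q_i>0$. They describe the relative positions of the candidate outputs. The unknown prompt determines where this configuration lies in the embedding space.

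Let $\mathcal V_D$ be a finite $\varepsilon_D$-net of the unit sphere in $\mathbb R^D$, with $\varepsilon_D\sqrt D\to0$. Use Euclidean cost, and write $[z]$ for a nearest net point. Let $\pi_D$ be the law of $\sum_iq_i\delta_{[Ox_i]}$, where $O:\mathbb R^n\to\mathbb R^D$ is a uniformly random linear isometry. For $G\sim N(0,I_n)$, define
$$\Psi(\theta)=\min_{c:\,\sum_iq_ic_i=0}\log\mathbb E\max_i e^{c_i+\theta\langle G,x_i\rangle-\theta^2/2},\qquad W=\max\mathbb E\langle G,X\rangle.$$
The last maximum is over couplings of $G$ with $X\sim\sum_iq_i\delta_{x_i}$.

**Theorem 4 (Optimal Embedding-Space Watermark).** *For every $\rho>0$,*
$$\lim_{D\to\infty}\mathcal E\big(\pi_D,\rho/\sqrt D\big)=\sup_{\theta\ge0}\{\Psi(\theta)-\theta\rho\}.$$
*The limit is attained by discretized von Mises–Fisher clusters, $M(dv\mid y)\propto e^{\theta\sqrt D\langle v,y\rangle}dv$. It is positive exactly when $\rho<W$. For every such $\rho$ and all large $D$, the token-by-token scheme with uniformly random linear scores succeeds.*

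The proof is in Appendix E. The optimal clusters depend on the configuration only through the scalar $\theta$.

For two equally likely outputs at distance $a$, we get $\Psi(\theta)=\log(2\Phi(a\theta/2))$, where $\Phi$ is the normal distribution function. The limiting exponent therefore vanishes at budget $a/\sqrt{2\pi D}$. A detector that knows the two candidates tolerates every budget below $a/2$.

### 4.2 Token Replacement

Take Hamming cost and $|\mathcal V|=V$. Let each NTP distribution be uniform on a uniformly random set of $N$ tokens. With $h_k=1-\binom{V-k}N/\binom VN$,
$$C_\lambda=\max_{0\le k\le V}\log\frac{1+(e^\lambda-1)h_k}{1+(e^\lambda-1)k/V},\qquad r^*=\max_k\Big(h_k-\frac kV\Big).\tag{4}$$
Appendix F proves this and shows that the optimal soft clusters are green lists.

For $N=V$, the critical budget is $1-1/V$, the threshold of Francati et al. (2025). For $N=2$ and $V\to\infty$, the exponent tends to $\log2-h_{\rm b}(2r)$ for $r\le1/4$, where $h_{\rm b}$ is binary entropy. With a known prompt it is $\log2-h_{\rm b}(r)$. In this case, hiding the prompt has exactly the effect of doubling the attack budget.

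### 4.3 Transitive Attacks and Known Models

**Semantic Classes.** Let $d(x,y)=0$ if $f(x)=f(y)$, and $d(x,y)=\infty$ otherwise. Then $M_\lambda(\cdot\mid x)$ is a subprobability vector that depends only on $f(x)$. Hence (1) is at most $H(f(X))$, with equality for the hard clustering $f$. Thus
$$\mathcal E(\pi,r)=\sum_sp_sH_{q_s}(f(X)).$$
This is also the exponent given by the formula of Ai and He for the coordinatewise map $f$. For these attacks, knowledge of the model does not improve the exponent.

**Known Model.** For $\pi=\delta_q$, the program in Lemma 2 maximizes $\sum_xq(x)\log(a(x)/q(x))$ subject to $\sum_xa(x)e^{-\lambda d(x,y)}\le1$ for all $y$. For finite costs, this is the classical dual of the rate–distortion problem (Berger, 1971). So $\mathcal E(\delta_q,r)$ is the rate–distortion function of $q$.

## 5 Conclusion

Two-stage sampling remains optimal when similarity is not transitive and the detector does not know the model, provided that clusters may overlap. Formula (2) gives the resulting exponent. Semantic entropy, the rate–distortion function, green lists and von Mises–Fisher clusters all arise as special cases.

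## 6 Limitations

The cost is additive over units. It allows arbitrary rewriting inside a unit, but not insertion, deletion or reordering of units. Each key marks one text. The scheme of Theorem 2 takes time exponential in $T$, whereas that of Theorem 3 solves one transport problem per token.

The converses concern unknown prompts and an adversary who knows the key. A detector built for one fixed model, or facing a weaker adversary, can do better. Theorem 4 fixes the configuration as $D$ grows and lets the adversary move in every embedding direction. We report no experiments.

## Impact Statement

These results bound the robustness that can be claimed for a watermark whose key is public or has leaked. They also show that a negative detection on heavily edited text need not be evidence of human authorship.

# Appendix

## A Related Works

**LLM Text Watermarking.** Green lists are due to Kirchenbauer et al. (2023), and the Gumbel-max watermark to Aaronson (2023). Tsur et al. (2025) couple tokens to random scores by optimal transport, as we do in Section 3.2.3. Hou et al. (2024), Yossef et al. (2026) and Gumma et al. (2026) use random hyperplanes or keyed directions in an embedding space. Our contribution regarding these ingredients is to prove optimality among all schemes.

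**Theoretical Works.** We use the testing framework of Huang et al. (2023) and He et al. (2024). He et al. (2026) obtain an optimal detector that does not depend on the model, but its key distribution does. Our notion of model-agnostic, which follows Huang et al., fixes both.

Formula (1) has the structure of Gel'fand–Pinsker coding (1980), with the prompt as the state. Such coding is also used by Somekh-Baruch and Merhav (2004), Wang and Moulin (2008) and Jeon et al. (2026). Those works study message rates when the key is hidden from the attacker. Our race is a finite form of the Poisson coding method of Li and Anantharam (2021).

**Proof Techniques.** Lemma 1 is in the spirit of the extremal mechanisms of Kairouz et al. (2016). Lemma 2 adapts the antiblocking duality of Csiszár et al. (1990). Coordinatewise arguments for product isoperimetry are classical (Talagrand, 1995; Alon et al., 1998; Ahlswede and Zhang, 1999). Those works constrain the measure of a set, whereas we constrain the number of prompts that it serves. The price update is online gradient descent (Zinkevich, 2003).

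## B Proof of Theorem 1 and Corollary 1

### B.1 Properties of the Formula

Since $M_\lambda\le M$, the objective in (1) is at most $I(U;X)\le\log|\mathcal V|$. The clustering with a single cluster gives $J=0$. Hence $0\le C_\lambda\le\log|\mathcal V|$, and only $\lambda\le\log|\mathcal V|/r$ matters in (2). Also, $J_{\lambda,M}$ is nondecreasing in $\lambda$. The function $\mathcal E(\pi,\cdot)$ is bounded and convex, so it is continuous on $(0,\infty)$.

We will use the dual form
$$J_{\lambda,M}(q)=\inf_{c:\,\mathbb E_qc=0}\ \log\sum_u\max_{x\in\operatorname{supp}q}e^{c(x)}M_\lambda(u\mid x).\tag{5}$$
If $M_\lambda(\cdot\mid x)\equiv0$ for some $x\in\operatorname{supp}q$, both sides are $-\infty$. Otherwise, restrict $P_{XU}$ to pairs with $q(x)M_\lambda(u\mid x)>0$, introduce a multiplier $c$ for the constraint $P_X=q$, and apply the minimax theorem. For fixed $c$, the best $X$ given $U=u$ attains the maximum in (5). The Gibbs variational formula then optimizes the law of $U$.

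Put $K_\lambda(x,y)=e^{-\lambda d(x,y)}$, with value $0$ whenever $d(x,y)=\infty$. Define the polyhedral cone
$$\mathcal K_\lambda=\{(a,b)\in\mathbb R_+^{\mathcal V}\times\mathbb R_+^{\mathcal V}:\ a(x)K_\lambda(x,y)\le b(y)\ \ \forall x,y\}.$$
Its elements satisfy $a\le b$. Each pair $(M_\lambda(u\mid\cdot),M(u\mid\cdot))$ belongs to it.

**Lemma 1 (Bounded Number of Clusters).** *For every $\lambda$ and $M$, some $M'$ with at most $L=2^{|\mathcal V|^2+2|\mathcal V|}$ clusters satisfies $J_{\lambda,M'}(q)\ge J_{\lambda,M}(q)$ for all $q$.*

*Proof.* The cone is pointed, and each extreme ray is determined by its tight constraints. So the cone has at most $L$ generators $(a_i,b_i)$. Write
$$(M_\lambda(u\mid\cdot),M(u\mid\cdot))=\sum_im_{ui}(a_i,b_i),\qquad m_{ui}\ge0.$$
Put $m_i=\sum_um_{ui}$ and $M'(i\mid y)=m_ib_i(y)$. This is a channel, and $M'_\lambda(i\mid x)\ge m_ia_i(x)$. The maximum in (5) is subadditive, so the claim follows. ∎

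**Lemma 2 (Finite Program and Certificate).** *Consider variables $(a_\phi,b_\phi)\in\mathcal K_\lambda$, indexed by maps $\phi:\mathcal S\to\mathcal V$, subject to $\sum_\phi b_\phi(y)\le1$ for all $y$. Put $z(s,x)=\sum_{\phi:\phi(s)=x}a_\phi(x)$. Then*
$$C_\lambda(\pi)=\max\ \sum_{s,x}p_sq_s(x)\log\frac{z(s,x)}{q_s(x)}.\tag{6}$$
*Moreover, for each $\delta>0$ there are weights $w(s,x)>0$ and a probability vector $\nu$ on $\mathcal V$ such that*
$$\sum_s\max_xw(s,x)a(x)\le\sum_y\nu(y)b(y)\quad\text{for all }(a,b)\in\mathcal K_\lambda,\tag{7}$$
$$\sum_{s,x}p_sq_s(x)\log\frac{p_s}{w(s,x)}\le C_\lambda(\pi)+\delta.\tag{8}$$

*Proof.* The feasible set is compact and contains a strictly positive point. Let $F$ be the maximum in (6), attained at $z^*$.

Let $M$ have the optimal vectors $b_\phi$ as columns, plus one overflow cluster that carries the remaining mass. For state $s$, use the coupling
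$$P(x,\phi)=q_s(x)\,\mathbf 1\{\phi(s)=x\}\,a_\phi(x)/z^*(s,x).$$
Its first marginal is $q_s$, and $a_U(X)/P(U)=z^*(s,X)/q_s(X)$ almost surely. Since $M_\lambda(\phi\mid x)\ge a_\phi(x)$, (1) gives $C_\lambda\ge F$.

Next put $w(s,x)=p_sq_s(x)/z^*(s,x)$, with $w(s,x)=0$ if $q_s(x)=0$. The left side of (8) then equals $F$. By first-order optimality, the linear function $\sum w\,z$ has maximum $1$ on the feasible set. Dualize the constraints $\sum_\phi b_\phi(y)\le1$. Linear programming duality gives $\nu\ge0$ with $\sum_y\nu(y)=1$ and
$$\sum_sw(s,\phi(s))\,a(\phi(s))\le\sum_y\nu(y)b(y)$$
for all $\phi$ and all $(a,b)\in\mathcal K_\lambda$. Maximizing over $\phi$ proves (7).

Now take any $M$, and let $\Sigma_s=\sum_u\max_xw(s,x)M_\lambda(u\mid x)$. By (7), $\sum_s\Sigma_s\le1$. Use (5) with $c$ equal to the centered version of $\log w(s,\cdot)$. By Jensen's inequality,
$$\sum_sp_sJ_{\lambda,M}(q_s)\le F+\sum_sp_s\log(\Sigma_s/p_s)\le F.$$
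This proves (6).

Finally, replace $w$ by $e^{-\delta}w+(1-e^{-\delta})/(|\mathcal S||\mathcal V|)$ and $\nu$ by $e^{-\delta}\nu+(1-e^{-\delta})/|\mathcal V|$. The weights become positive and (8) holds. Inequality (7) persists because $\max_x a(x)\le\sum_yb(y)$. ∎

**Lemma 3 (Tensorization).** *If (7) holds, then for every $B\subseteq\mathcal V^\ell$,*
$$\sum_{s^\ell}\max_{x^\ell\in B}\prod_tw(s_t,x_t)\le\sum_{y^\ell}\nu^{\otimes\ell}(y^\ell)\max_{x^\ell\in B}\prod_tK_\lambda(x_t,y_t).$$
*Empty maxima are zero.*

*Proof.* For $0\le i\le\ell$, let
$$H_i=\sum_{y^i,\ s_{i+1}^\ell}\nu^{\otimes i}(y^i)\max_{x^\ell\in B}\prod_{t\le i}K_\lambda(x_t,y_t)\prod_{t>i}w(s_t,x_t).$$
Fix $y^{i-1}$ and $s_{i+1}^\ell$. Let $a(x)$ be the maximum of the product of the factors with $t\ne i$, over $x^\ell\in B$ with $x_i=x$. Let $b(y)=\max_xa(x)K_\lambda(x,y)$. Then $(a,b)\in\mathcal K_\lambda$. Apply (7) and sum over the fixed variables with weight $\nu^{\otimes(i-1)}(y^{i-1})$. This gives $H_{i-1}\le H_i$, and hence $H_0\le H_\ell$. ∎

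### B.2 An Isoperimetric Inequality with a Hard Budget

A pair $(s^\ell,x^\ell)$ is *$\eta$-typical* if its joint empirical distribution is within $\eta$ of $p_sq_s(x)$ in each entry. Given $k$, split the first $k\ell$ positions into $k$ blocks of length $\ell=\lfloor T/k\rfloor$. For $A\subseteq\mathcal V^T$, let $\Gamma A$ be the set of $s^T$ for which some $x^T\in A$ makes every block $\eta$-typical.

**Proposition 1.** *For every $\delta>0$, there are $k$ and $\eta>0$ with the following property. For all large $T$, there is a probability measure $\bar\nu$ on $\mathcal V^T$ such that every $A\subseteq\mathcal V^T$ satisfies*
$$p^{\otimes T}(\Gamma A)\le e^{-T/2}+e^{T(\mathcal E(\pi,r)+6\delta)}\,\bar\nu(\mathcal B_r(A)).$$

*Proof.* **Parameters.** Choose $\tau\in(0,r/2)$ so that $r'=r-2\tau$ satisfies
$$\mathcal E':=\mathcal E(\pi,r')\le\mathcal E(\pi,r)+\delta.$$
Let $\Delta$ be an upper bound on $r$ and on all finite values of $d$. Put $\mathcal R=\tau\mathbb Z\cap[0,\Delta]$ and $\sigma=2\delta/\Delta^2$. Fix an integer
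$$k\ge\frac{2(\mathcal E'+1+4\delta)}{\sigma\tau^2}.$$
Each sequence $\rho_1,\dots,\rho_k\in\mathcal R$ determines prices by
$$\lambda_1=0,\qquad\lambda_{j+1}=\big(\lambda_j+\sigma(\rho_j-r')\big)_+.\tag{9}$$
Only finitely many prices can occur, and they do not depend on $T$. For each one, fix $(w_\lambda,\nu_\lambda)$ from Lemma 2. By (8), we can choose $\eta$ so that every $\eta$-typical block satisfies, for all these prices,
$$\prod_tw_\lambda(s_t,x_t)\ge e^{-\ell(C_\lambda+2\delta)}\prod_tp_{s_t}.$$

**One block.** For $B\subseteq\mathcal V^\ell$, let $\Gamma B$ be the set of $s^\ell$ that are $\eta$-typical with some element of $B$. Let $N^\rho B$ be the set of blocks reachable from $B$ at cost at most $(\rho+\tau)\ell$. In Lemma 3, round the cost per token of reaching $y^\ell$ down to $\mathcal R$. This gives
$$e^{-\ell(C_\lambda+2\delta)}p^{\otimes\ell}(\Gamma B)\le\sum_{\rho\in\mathcal R}e^{-\lambda\rho\ell}\,\nu_\lambda^{\otimes\ell}(N^\rho B).\tag{10}$$

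**All blocks.** Suppose first that $T=k\ell$. Let $\Gamma_j$ and $N_j^\rho$ apply these operations to block $j$, with the other blocks held fixed. Each takes the image of a set under a relation on one block, so operations on different blocks commute.

We choose $\rho_1,\rho_2,\dots$ in turn, with prices given by (9). Let $m_j$ be the measure of
$$\Gamma_k\cdots\Gamma_{j+1}N_j^{\rho_j}\cdots N_1^{\rho_1}A,$$
where block $i$ has law $\nu_{\lambda_i}^{\otimes\ell}$ for $i\le j$ and law $p^{\otimes\ell}$ for $i>j$, independently. Thus $m_0=p^{\otimes k\ell}(\Gamma A)$. We may assume $m_0\ge e^{-k\ell}$, since otherwise the claim is immediate.

Suppose $\rho_1,\dots,\rho_{j-1}$ are chosen. They determine $\lambda_j$. Apply (10), with $\lambda=\lambda_j$, to each block-$j$ section of
$$\Gamma_k\cdots\Gamma_{j+1}N_{j-1}^{\rho_{j-1}}\cdots N_1^{\rho_1}A,$$
and average over the other blocks. Let $\rho_j$ index the largest term on the right. Once $e^{\delta\ell}\ge|\mathcal R|$, we obtain
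$$\frac1\ell\log\frac{m_j}{m_{j-1}}\ge-C_{\lambda_j}+\lambda_j\rho_j-3\delta\ge-\mathcal E'-3\delta+\lambda_j(\rho_j-r').$$
The second step uses $C_\lambda\le\mathcal E'+\lambda r'$. From (9),
$$\lambda_{j+1}^2\le\lambda_j^2+2\sigma\lambda_j(\rho_j-r')+\sigma^2\Delta^2.$$
Summing both inequalities over $j$ gives
$$\frac1{k\ell}\log\frac{m_k}{m_0}\ge-\mathcal E'-4\delta+\frac{\lambda_{k+1}^2}{2\sigma k}.\tag{11}$$

**The budget is respected.** Since $m_k\le1$, the left side of (11) is at most $1$. The choice of $k$ then gives $\lambda_{k+1}\le\sigma k\tau$. By (9),
$$\sum_j(\rho_j-r')\le\lambda_{k+1}/\sigma\le k\tau.$$
Therefore $\sum_j(\rho_j+\tau)\le kr$, and the final set $N_k^{\rho_k}\cdots N_1^{\rho_1}A$ lies in $\mathcal B_r(A)$.

Let $\bar\nu$ be the average of $\bigotimes_j\nu_{\lambda_j}^{\otimes\ell}$ over all sequences in $\mathcal R^k$. It does not depend on $A$. By (11),
$$m_0\le|\mathcal R|^k\,e^{k\ell(\mathcal E'+4\delta)}\,\bar\nu(\mathcal B_r(A)).$$

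For general $T$, apply this to the projection of $A$ on the first $k\ell$ positions, and extend $\bar\nu$ uniformly to the rest. This costs a factor of at most $|\mathcal V|^k$. For large $T$, we have $k\ell\ge T/2$ and $(|\mathcal R||\mathcal V|)^k\le e^{\delta T}$. ∎

### B.3 Proof of Theorem 1

For each key, let
$$A_\zeta=\{x^T:\gamma(\cdot,\zeta)\equiv1\text{ on }\mathcal B_r(x^T)\}.$$
Then $1-\beta=\Pr\{X^T\in A_\zeta\}$. The detector accepts all of $\mathcal B_r(A_\zeta)$, so $\mathbb E\,\bar\nu(\mathcal B_r(A_\zeta))\le\alpha$.

The key is independent of $S^T$. Proposition 1 therefore gives
$$\Pr\{X^T\in A_\zeta\text{ and all blocks are typical}\}\le e^{-T/2}+\alpha\,e^{T(\mathcal E(\pi,r)+6\delta)}.\tag{12}$$
This holds for any sampler. For a distortion-free sampler, the pairs $(S_t,X_t)$ are i.i.d. with law $p_sq_s(x)$. By Hoeffding's inequality, the probability of an atypical block is exponentially small. Replacing $\delta$ by $\delta/6$ finishes the proof. ∎

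### B.4 Proof of Corollary 1

The objective in (1) is upper semicontinuous in $(\lambda,M,P_{XU})$. By Lemma 1 and compactness, $\mathcal E$ is upper semicontinuous in $(q'_s)$. So the maximum is attained, and $\mathcal E_{\epsilon'}\to\mathcal E_\epsilon$ as $\epsilon'\downarrow\epsilon$. For achievability, apply Theorem 2 to the models $\prod_tq'_{S_t}$.

For the converse, let $\hat p_s\hat q_s(x)$ be the joint type of $(S^T,X^T)$, and put $\hat{\mathsf D}=\sum_s\hat p_s\mathsf D(\hat q_s\|q_s)$. Under the unwatermarked law, the method of types gives $\mathbb E\,e^{T\hat{\mathsf D}}\le(T+1)^{|\mathcal S||\mathcal V|}$. The Donsker–Varadhan inequality then gives $\mathbb E\hat{\mathsf D}\le\epsilon+o(1)$ under the watermarked law. Fix $\epsilon'>\epsilon$. By Markov's inequality, $\Pr\{\hat{\mathsf D}\le\epsilon'\}$ stays bounded away from zero.

For each $q'$ with $\sum_sp_s\mathsf D(q'_s\|q_s)\le\epsilon'$, take $\eta(q')$ from Proposition 1. Cover the compact set of these joint laws $pq'$ by finitely many open balls of radii $\eta(q')/2$. By lower semicontinuity of $\mathsf D$, the balls also contain every type with $\hat{\mathsf D}\le\epsilon'$ and $\hat p$ close enough to $p$.

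Suppose $\beta\to0$. Then there is $c>0$ such that, for each large $T$, some ball has the following property: with probability at least $c$, it contains the type and $X^T\in A_\zeta$. On this event, a uniformly random permutation of the positions makes every block typical for the center of the ball, with probability $1-o(1)$. So some fixed permutation retains probability $c/2$. Apply (12) to that center and that ordering:
$$c/2\le e^{-T/2}+\alpha\, e^{T(\mathcal E_{\epsilon'}+6\delta)}.$$
Let $T\to\infty$, then $\delta\downarrow0$ and $\epsilon'\downarrow\epsilon$. ∎

## C Proof of Theorem 2

**The list of designs.** By Lemma 1, it suffices to consider $\mathcal U=[L]$ and $\lambda\le\log|\mathcal V|/r$. Round $\lambda$ up to a multiple of $\delta/(8r)$. Replace $M$ by the channel $M'(u\mid y)\propto\lfloor nM(u\mid y)\rfloor+1$. For a large fixed integer $n$, we have $M'\ge\frac n{n+L}M\ge e^{-\delta/8}M$. This produces a finite list of designs, with all channel entries at least $\mu_0=1/(n+L)$, such that every profile satisfies
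$$\max_j\Big\{\int J_j\,d\pi-\lambda_jr\Big\}\ge\mathcal E(\pi,r)-\delta/2.\tag{13}$$

**Distortion and FA error.** The winner of an exponential race has probability proportional to its rate. So $(X^T,j,U^T)$ has law $P$, and $X^T\sim Q$. The winning value $\Xi=\xi_{j,U^T}/P(j,U^T)$ is $\mathrm{Exp}(1)$. Since $\Pr\{\xi\le a\}\le a$, a union bound in (3) shows that the FA error is at most $\alpha$.

**Two estimates.** Fix $j$ and work under $P^j$. First,
$$\mathbb E\,\frac{P^j(U^T)}{\prod_tP_{j,Q_t}(U_t)}\le\sum_{u^T}P^j(u^T)\sum_{x^T}\prod_tP_{j,Q_t}(x_t\mid u_t)=1.$$
Here conditional laws on null events are chosen arbitrarily. The inner sum equals $1$, as one sees by summing over $x_T,x_{T-1},\dots$ in turn. By Markov's inequality, except with probability $e^{-\delta T/8}$,
$$P^j(U^T)\le e^{\delta T/8}\prod_tP_{j,Q_t}(U_t).\tag{14}$$

Second, let
$$Z_t=\log\frac{(M_j)_{\lambda_j}(U_t\mid X_t)}{P_{j,Q_t}(U_t)}.$$
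Given the past, $Z_t$ has mean $J_j(Q_t)$. The centered variable is at least $\log(\mu_0/|\mathcal V|)$. Its conditional variance is at most $2\log^2\mu_0+2L$, because $a\log^2a\le1$ on $[0,1]$. Use $e^{-v}\le1-v+v^2$ for $v\ge-1$ and apply Chernoff's bound. Except with exponentially small probability, uniformly in $Q$,
$$\sum_tZ_t\ge\sum_tJ_j(Q_t)-\delta T/8.\tag{15}$$

**MD error.** We have $P(\cdot,j,\cdot)\le P^j$. A union bound over $j$ shows that (14) and (15) hold for the selected design, except with exponentially small probability. The same is true of $\Xi\le e^{\delta T/8}$.

Work on these events and take any $y^T\in\mathcal B_r(X^T)$. By the definition of $M_\lambda$,
$$\prod_tM_j(U_t\mid y_t)\ge e^{-\lambda_jrT}\prod_t(M_j)_{\lambda_j}(U_t\mid X_t).$$
Also $\xi_{j,U^T}\le\Xi\,P^j(U^T)$. Combining these bounds with (13)–(15) gives
$$\log\frac{\prod_tM_j(U_t\mid y_t)}{\xi_{j,U^T}}\ge\sum_tJ_j(Q_t)-\lambda_jrT-\frac{3\delta T}8\ge T\Big(\mathcal E(\hat\pi,r)-\frac{7\delta}8\Big).$$
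If $\mathcal E(\hat\pi,r)\ge\frac1T\log\frac1\alpha+\delta$ and $\delta T\ge8\log m$, the right side is at least $\log(m/\alpha)$. So (3) accepts every such $y^T$. ∎

## D Proof of Theorem 3

**Part (a).** The function $g_t$ is independent of the past. So $X_t$ has conditional law $Q_t$, and the scheme is distortion-free. Functions in $\mathcal L$ are uniformly bounded, so Hoeffding's inequality gives the FA bound.

Given the past, $g_t(X_t)$ has mean $R_\mu(Q_t)+b$. By Azuma's inequality, except with exponentially small probability,
$$\sum_tg_t(X_t)\ge\sum_tR_\mu(Q_t)+(b-\delta/2)T.$$
Any attack lowers the score by at most $rT$. This gives the MD bound.

**Part (b).** Below, maxima over $x$ are taken on the support of the relevant NTP distribution. Kantorovich duality gives
$$\max_{g\sim\mu,\,X\sim q}\mathbb E\,g(X)=\inf_{c:\,\mathbb E_qc=0}\mathbb E_\mu\max_x\,[g(x)+c(x)].$$
The inner maximum is convex in $g$. Splitting $g$ into vertices of $\mathcal L$ therefore cannot lower $R_\mu$.

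Put $\delta=(r-r^*)/4$, and apply the minimax theorem on the simplex of laws on the vertices. We obtain a probability vector $\nu$ and functions $c_s$ with $\mathbb E_{q_s}c_s=0$ such that
$$\sum_sp_s\max_x\,[g(x)+c_s(x)]\le\mathbb E_\nu g+r^*+\delta\tag{16}$$
at every vertex. By convexity and invariance under adding constants, (16) holds for every 1-Lipschitz $g$.

For nonempty $A\subseteq\mathcal V^T$, define
$$g_A(x^T)=-d(x^T,A),\qquad F_A(s^T)=\max_{x^T}\Big[g_A(x^T)+\sum_tc_{s_t}(x_t)\Big].$$
Let $Y^T\sim\nu^{\otimes T}$ be independent of $S^T$, and put
$$H_i=\mathbb E\max_{x_{i+1}^T}\Big[g_A(Y^i,x_{i+1}^T)+\sum_{t>i}c_{S_t}(x_t)\Big].$$
The maximum is a 1-Lipschitz function of $Y_i$. Applying (16) to this function gives $H_{i-1}\le H_i+r^*+\delta$. Hence
$$\mathbb E F_A(S^T)\le\mathbb E g_A(Y^T)+(r^*+\delta)T.\tag{17}$$
Both $g_A$ and $F_A$ have bounded differences, with bounds independent of $A$ and $T$.

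Take $A=A_\zeta$ from Section B.3. Keys with $A_\zeta=\emptyset$ contribute nothing to $1-\beta$. The other keys fall into two cases.

- Suppose $\mathbb E g_A(Y^T)\ge-(r-\delta)T$. McDiarmid's inequality gives $\nu^{\otimes T}(\mathcal B_r(A))\ge1-e^{-\Omega(T)}$. By the FA bound, such keys have total probability at most $\alpha+e^{-\Omega(T)}$.
- Otherwise, (17) gives $\mathbb EF_A<-2\delta T$. The event $X^T\in A$ implies $F_A(S^T)\ge\sum_tc_{S_t}(X_t)$. So either $F_A(S^T)\ge\mathbb EF_A+\delta T$ or $\sum_tc_{S_t}(X_t)<-\delta T$. The first event is exponentially unlikely for each fixed key, by McDiarmid's inequality. The second is exponentially unlikely overall, since its summands are i.i.d., bounded and centered.

Thus $1-\beta\le\alpha+e^{-\Omega(T)}$. ∎

## E Proof of Theorem 4

We use the following case of Theorem 1.1 of Gordon (1985).

**Gordon's Inequality.** *Let $(Y_{ij})$ and $(Z_{ij})$ be finite centered Gaussian arrays. Suppose $\mathbb EY_{ij}Y_{i'j'}\ge\mathbb EZ_{ij}Z_{i'j'}$ for all indices, with equality when $i=i'$. Then, for any constants $a_{ij}$, the variable $\max_i\min_j(Y_{ij}+a_{ij})$ is stochastically dominated by $\max_i\min_j(Z_{ij}+a_{ij})$.*

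Let $\mathbf A$ be a $D\times n$ standard Gaussian matrix. Let $h\sim N(0,I_D)$, $G\sim N(0,I_n)$ and $g_0\sim N(0,1)$, all independent. Write $\omega$ for the uniform law on the unit sphere of $\mathbb R^D$.

**Lemma 4.** *Let $\psi:\mathbb R^D\to\mathbb R$ be $\theta$-Lipschitz, and let $c$ be a bounded function on a set $K$ of unit vectors in $\mathbb R^n$. Then*
$$\mathbb E\sup_{x\in K}e^{c(x)+\psi(\mathbf Ax)}\le\mathbb Ee^{\psi(h)}\cdot\mathbb E\sup_{x\in K}e^{c(x)+\theta\langle G,x\rangle-\theta^2/2}.$$

*Proof.* Since $\psi$ is $\theta$-Lipschitz,
$$\psi(z)=\sup_{z'}\min_{|v|=1}\big[\psi(z')+\theta\langle z-z',v\rangle\big].$$
Use the outer index $(x,z')$ and the inner index $v$. Compare $Y=\langle\mathbf Ax,v\rangle+g_0$ with $Z=\langle G,x\rangle+\langle h,v\rangle$. Their covariances differ by
$$(1-\langle x,\tilde x\rangle)(1-\langle v,\tilde v\rangle)\ge0,$$
which vanishes when the outer indices agree. Apply Gordon's inequality to $\theta Y$ and $\theta Z$ on finite index sets. Pass by monotone limits to countable dense sets, first in the inner index and then in the outer one. This gives the stochastic domination
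$$\theta g_0+\sup_x[c(x)+\psi(\mathbf Ax)]\ \preceq\ \psi(h)+\sup_x[c(x)+\theta\langle G,x\rangle].$$
Take exponential moments and use independence. ∎

**Lemma 5.** *Fix $\theta\ge0$ and $c\in\mathbb R^n$. Uniformly over positive functions $f$ on the sphere such that $\log f$ is $\theta\sqrt D$-Lipschitz, as $D\to\infty$,*
$$\mathbb E\max_ie^{c_i}f(Ox_i)\le(1+o(1))\int f\,d\omega\cdot\mathbb E\max_ie^{c_i+\theta\langle G,x_i\rangle-\theta^2/2}.$$

*Proof.* Fix a small $\eta>0$ and put $\theta'=\theta/(1-\eta)$. On the set $\{|z|\ge(1-\eta)\sqrt D\}$, the function $\log f(z/|z|)$ is $\theta'$-Lipschitz, because
$$\Big|\frac z{|z|}-\frac{z'}{|z'|}\Big|\le\frac{|z-z'|}{\sqrt{|z||z'|}}.$$
Extend it to a $\theta'$-Lipschitz function $\psi\le\log\max f$ on $\mathbb R^D$. We have $\max f\le e^{2\theta\sqrt D}\int f\,d\omega$, and $\Pr\{|h|<(1-\eta)\sqrt D\}$ is exponentially small in $D$. Hence
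$$\mathbb Ee^{\psi(h)}\le(1+o(1))\int f\,d\omega.$$

Write $\mathbf A=OR$ with $R=(\mathbf A^\top\mathbf A)^{1/2}$. The isometry $O$ is uniform and independent of $R$, and $R/\sqrt D\to I_n$ in probability. Let $K_i$ be the set of unit vectors within $\eta$ of $x_i$. These sets are disjoint for small $\eta$.

Put $x_i'=R^{-1}x_i/|R^{-1}x_i|$, so that $\mathbf Ax_i'$ is a positive multiple of $Ox_i$. With probability $1-o(1)$, every $i$ satisfies $x_i'\in K_i$ and $|\mathbf Ax_i'|\ge(1-\eta)\sqrt D$. This event depends only on $R$. Therefore
$$(1-o(1))\,\mathbb E\max_ie^{c_i}f(Ox_i)\le\mathbb E\max_i\sup_{x\in K_i}e^{c_i+\psi(\mathbf Ax)}.$$
Apply Lemma 4 with $\theta'$. Let $D\to\infty$, and then let $\eta\downarrow0$ by dominated convergence. ∎

Fix $\theta\ge0$ and put $\lambda=\theta\sqrt D$. We show that $C_\lambda(\pi_D)\to\Psi(\theta)$. For large $D$, the points $[Ox_i]$ are distinct for every $O$.

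The expression minimized in $\Psi$ is at least $\max_ic_i$, and it is at most $\log n$ at $c=0$. We may therefore restrict $c$ to the compact set
$$\mathcal C=\Big\{c:\sum_iq_ic_i=0,\ \max_ic_i\le\log n\Big\}.$$
In particular, the minimum is attained and $\Psi$ is continuous.

**Upper bound.** Given any $M$, define on the sphere
$$f_u(z)=\min_{y\in\mathcal V_D}e^{\lambda|z-y|}M(u\mid y).$$
Each $f_u$ either vanishes identically or has a $\lambda$-Lipschitz logarithm. Moreover,
$$M_\lambda(u\mid[z])\le e^{\lambda\varepsilon_D}f_u(z),\qquad\sum_uf_u(z)\le e^{\lambda\varepsilon_D}.$$
Take $c$ optimal for $\Psi(\theta)$. By (5), Jensen's inequality and Lemma 5,
$$\int J_{\lambda,M}\,d\pi_D\le\lambda\varepsilon_D+\log\sum_u\mathbb E\max_ie^{c_i}f_u(Ox_i)\le\Psi(\theta)+o(1),$$
uniformly in $M$.

**Lower bound.** Partition the sphere into finitely many cells $u$ of diameter at most $\varepsilon_D$. Put
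$$M(u\mid y)=\frac1Z\int_ue^{\lambda\langle v,y\rangle}\,d\omega(v),\qquad Z=\int e^{\lambda v_1}d\omega(v).$$
Comparing even moments with those of a Gaussian gives $Z\le e^{\theta^2/2}$. The nonzero columns of $M$ have $\lambda$-Lipschitz logarithms, so $M_\lambda=M$. For every $O$, (5) gives $J_{\lambda,M}\ge\inf_cF_D(c)-2\lambda\varepsilon_D$, where
$$F_D(c)=\log\Big(\frac1Z\int\max_ie^{c_i+\lambda\langle v,Ox_i\rangle}\,d\omega(v)\Big).$$
This function does not depend on $O$. As before, $F_D(c)\ge\max_ic_i$ and $F_D(0)\le\log n$, so its minimizers lie in $\mathcal C$.

The vector $\sqrt D\,O^\top v$ converges in law to $G$. Take convergent subsequences of minimizers and apply Fatou's lemma. This gives $\liminf_D\inf_cF_D(c)\ge\Psi(\theta)$.

**The exponent.** Both $C_\lambda(\pi_D)$ and $\Psi$ are at most $\log n$, so only $\theta\le(\log n)/\rho$ matters. The functions $\theta\mapsto C_{\theta\sqrt D}(\pi_D)$ are nondecreasing and converge pointwise to the continuous function $\Psi$. They therefore converge uniformly on this interval, which proves the limit formula.

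**The threshold.** By Kantorovich duality,
$$W=\inf_{c:\,\sum_iq_ic_i=0}\mathbb E\max_i[c_i+\langle G,x_i\rangle].$$
The maximum is a 1-Lipschitz function $F$ of $G$. Jensen's inequality and Gaussian concentration give $\theta\,\mathbb EF\le\log\mathbb Ee^{\theta F}\le\theta\,\mathbb EF+\theta^2/2$. Consequently,
$$\theta W-\theta^2/2\le\Psi(\theta)\le\theta W.$$
So the limit is positive exactly when $\rho<W$.

Finally, let $\mu$ be the law of $\langle v,\cdot\rangle$ with $v\sim\omega$, shifted to vanish at the base point. The shift does not change $R_\mu$. The vector $\sqrt D\,O^\top v$ can be coupled to $G$ with $L^1$ error $o(1)$. Hence $\sqrt D\,R_\mu(\sum_iq_i\delta_{[Ox_i]})\to W$, uniformly in $O$. Theorem 3(a) completes the proof. ∎

## F Proof of Equation (4)

For $B\subseteq\mathcal V$, let $f_B=1+(e^\lambda-1)\mathbf 1_B$. Under Hamming cost, any two values of $M_\lambda(u\mid\cdot)$ are within a factor $e^\lambda$. So this vector is a nonnegative combination of the $f_B$.

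If $|B|=k$, the maximum of $f_B$ over a random $N$-set has mean $1+(e^\lambda-1)h_k$. The average of $f_B$ over $\mathcal V$ is $1+(e^\lambda-1)k/V$. Take $c=0$ in (5), and use Jensen's inequality, subadditivity of the maximum, and $\sum_uM_\lambda(u\mid x)\le1$. This gives the upper bound on $C_\lambda$.

For the lower bound, take $M(B\mid y)\propto f_B(y)$ over sets $B$ of size $k$. Then $M_\lambda=M$. By symmetry and convexity, $c=0$ is optimal in (5), and the value is the $k$-th term in (4).

For $r^*$, note that every 1-Lipschitz function is, up to an additive constant, a convex combination of indicators. Taking $c_s=0$ and $\nu$ uniform in the duality of Appendix D gives $r^*\le\max_k(h_k-k/V)$. To attain this bound, let $g$ be the indicator of a uniformly random $k$-set $B$. Output a uniform candidate in $B$ if there is one, and a uniform candidate otherwise. By symmetry, the output has the required law, and $\mathbb E\,g(X)=h_k$.

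When $N=2$ and $V\to\infty$, the optimal fraction $k/V$ tends to $1/(1+e^{\lambda/2})$. Then
$$C_\lambda\to\log\frac2{1+e^{-\lambda/2}},$$
uniformly on bounded intervals. Subtracting $\lambda r$ and maximizing over $\lambda\le(\log2)/r$ gives $\log2-h_{\rm b}(2r)$ for $r\le1/4$. ∎
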